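\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,algorithm,algpseudocode,hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\D}{\mathcal D}
\newcommand{\C}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\iout}{i_{\mathrm{out}}}
\newcommand{\Meas}{\textnormal{\textsc{Measure}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Round Complexity of Fixed-Budget Best Arm Identification\\ in Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many rounds of adaptive sampling are needed to identify the best of $K$ arms in a $d$-dimensional linear bandit with a fixed budget $T$. When hardness is measured by the top $d$ gaps, Yang and Tan showed that $\lceil\log_2 d\rceil$ rounds are enough. We measure hardness by the oracle complexity $\rho$, which also reflects the geometry of the arms, and find a different answer. Given a bound $h\ge\rho$, the optimal error probability $\exp(-\Theta(T/h))$ takes $\Theta(\min\{\log K,\sqrt d\})$ rounds on the hardest arm sets. We also determine the whole trade-off between rounds and error exponent up to universal constants. When no bound $h$ is given, we show that $O(\sqrt d)$ rounds attain, on every arm set and up to a constant, the best worst-case ratio to the oracle that a fully sequential algorithm can attain. With only polylogarithmically many rounds this ratio can be worse by a factor $d/\operatorname{polylog}d$, which is almost the loss of a single G-optimal design. As a by-product, we match the lower bound of Yang and Tan for known hardness, which they left open.
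\end{abstract}

\section{Introduction}

In best arm identification, an agent samples from finitely many arms and then names the one it believes has the largest mean. In the fixed-budget setting the agent gets $T$ samples, and it is judged by the rate at which its error probability decays with $T$ \citep{audibert,karnin,carpentier}. In a linear bandit, each of the $K$ arms has a known vector in $\mathbb R^d$ and its mean is an unknown linear function of that vector. A sample of one arm therefore carries information about the others.

Such experiments are usually run in \emph{rounds}. A design is fixed, a batch of samples is collected, and only then is the next design chosen. A round may be a cohort in a trial or a day of web traffic, so rounds are a resource in their own right. The standard elimination algorithms for linear bandits use logarithmically many. \citet{yangtan} reduced their number from about $\log_2K$ to $\lceil\log_2d\rceil$. Their algorithm, OD-LinBAI, is minimax optimal when hardness is measured by $H_{1,\mathrm{lin}}$, the sum of the inverse squared gaps of the top $d$ arms.

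The gaps do not reflect the geometry of the arms, and the lower bound in \citep{yangtan} uses $d$ independent arms. The quantity that does reflect it is the \emph{oracle complexity} $\rho$ of \citet{soare}. It is at most $4H_{1,\mathrm{lin}}$ and can be arbitrarily smaller. One round of G-optimal sampling has an error exponent of order at least $1/(d\rho)$, so the task of adaptivity is to remove a factor $d$. We ask how many rounds this takes, and in particular whether $\log d$ rounds are still enough.

\medskip\noindent\textbf{Main contributions.}
\begin{enumerate}[label=(\roman*)]
\item We find the trade-off between rounds and error when a bound $h\ge\rho$ is known. With unlimited rounds the best exponent is $\Theta(1/h)$ on every arm set. For every $L$ above a universal constant, the number of rounds that is necessary and sufficient to guarantee the exponent $1/(Lh)$ on all arm sets is
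\[
\Theta\bigg(1+\min\bigg\{\frac{\log K}{\log L},\ \sqrt{\frac{d}{L\log L}}\bigg\}\bigg)
\]
(Theorem~\ref{thm:main}). Constant-factor optimality thus takes $\Theta(\min\{\log K,\sqrt d\})$ rounds.

\item Without $h$, the best possible worst-case loss against the oracle is, up to constants, a number $\Gamma$ that depends on the arm set. We give a parameter-free algorithm that loses $O(\Gamma+d/R^2)$ in $R$ rounds (Theorem~\ref{thm:plain}). By this measure, rounds beyond $O(\sqrt d)$ gain only a constant factor on any arm set.

\item For each $R$ we construct an arm set on which $\Gamma=O(\log d)$, yet every $R$-round algorithm loses $\Omega(d/(R^2\log d))$, even if it knows $h$ (Theorem~\ref{thm:lower}). The bound holds for every $T$ and allows data-dependent round lengths.

\item Given $h\ge H_{1,\mathrm{lin}}$, we obtain error $\exp(-\Omega(T/h))$ in $\lceil\log_2d\rceil+1$ rounds (Corollary~\ref{cor:open}). This answers a question in \citep[Section~4.3]{yangtan}.
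\end{enumerate}

\noindent\textbf{Related work.} The oracle complexity governs the fixed-confidence setting \citep{soare,fiez,jedra}, where \citet{taoblanco} also gave a bound in terms of the top $d$ gaps. Fixed-budget algorithms for linear bandits appear in \citep{katz,alieva,azizi,yangtan}. \citet{fc2fb} convert fixed-confidence algorithms into fixed-budget ones at a logarithmic cost. Even for independent arms, no fixed-budget algorithm matches the oracle on all instances \citep{carpentier,degenne,goldberger}. The one-shot game that defines $\Gamma$, and the converse bound it gives, are due to \citet{komiyama} and \citet{degenne}. Tracking its solution is studied for independent arms in \citep{komiyama,komiyama2}. What we add is the number of rounds that tracking needs.

Identification with few rounds has mostly been studied for independent arms \citep{agarwal,taozhang,jin24,tuynman}. With fixed confidence, a constant \emph{expected} number of rounds is asymptotically enough there \citep{jin24}. We cap the rounds on every run, including the rare runs that determine the error probability. For linear bandits, \citet{jin25} give instance-dependent upper bounds on the number of rounds, and \citet{maiti} compare non-adaptive with fully adaptive algorithms for finding an $\varepsilon$-best arm. We know of no earlier lower bound on the rounds for best arm identification in linear bandits that is polynomial in $d$.

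Several of our tools are borrowed. The lower bound combines pointer chasing \citep{nisan} with the hybrid argument of parallel convex optimization \citep{nemirovski,bubeck}, and reweighting a Gaussian smoothing to a nearby center is also used in \citep{bubeck}. Proposition~\ref{prop:refute} is an analogue of the fact that certificates for different values of a Boolean function intersect \citep{blum}. Algorithm~\ref{alg:split} uses proportional fairness \citep{kelly} and a potential on pairs of hypotheses, as in \citep{golovin}.

\section{Problem setup and preliminaries}\label{sec:setup}

\noindent\textbf{Linear bandits with rounds.} The arm vectors $a_1,\dots,a_K$ are distinct and span $\mathbb R^d$, where $d\ge2$. Pulling arm $k$ returns $\ip{\theta^*}{a_k}$ plus independent zero-mean $1$-subgaussian noise. In all lower bounds the noise is $\mathcal N(0,1)$. For $\mu\in\mathbb R^d$, let $i(\mu)$ be the arm that maximizes $\ip{\mu}{a_k}$, with ties resolved in favor of the lexicographically largest vector. Let $\Theta$ be the set of parameters with a unique maximizer. We assume $\theta^*\in\Theta$.

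An \emph{$R$-round algorithm} knows $T$ and the arm vectors. In each of $R$ rounds it chooses a list of pulls, possibly at random, using the rewards of earlier rounds only. It makes at most $T$ pulls in total and outputs an arm $\iout$. Its \emph{exponent} at $\theta$ is
\[
E(\theta)=\liminf_{T\to\infty}-\frac1T\log\Pr\nolimits_\theta[\iout\ne i(\theta)].
\]

\noindent\textbf{Designs.} A \emph{design} is a matrix in $\D=\operatorname{conv}\{a_ka_k^\top:k\in[K]\}$. For a possibly singular $B\succeq0$, put $\|u\|_B^2=u^\top Bu$ and $\|z\|_{B^{-1}}=\sup\{\ip zu:\|u\|_B\le1\}\in[0,\infty]$. For $z\ne0$, the function
\begin{equation}\label{eq:concave}
B\mapsto\|z\|_{B^{-1}}^{-2}=\inf\{\|u\|_B^2:\ip zu=1\}
\end{equation}
is concave and upper semicontinuous. By the Kiefer--Wolfowitz theorem \citep{kw}, there is an invertible \emph{G-optimal design} $G\in\D$ with $\|a_k\|^2_{G^{-1}}\le d$ for all $k$. Hence
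\begin{equation}\label{eq:kw}
\tr(BG^{-1})\le d\quad\text{and}\quad B\preceq dG\qquad\text{for all }B\in\D.
\end{equation}

\noindent\textbf{Oracle complexity.} For $\theta\in\Theta$ define
\[
\rho(\theta)=\min_{B\in\D}\ \max_{k\ne i(\theta)}\frac{\|a_{i(\theta)}-a_k\|^2_{B^{-1}}}{\ip{\theta}{a_{i(\theta)}-a_k}^2}.
\]
A minimizer is called an \emph{oracle design} of $\theta$. We write $\Theta(h)=\{\theta\in\Theta:\rho(\theta)\le h\}$ and $\Theta_k(h)=\{\theta\in\Theta(h):i(\theta)=k\}$. If $\Delta_2\le\dots\le\Delta_K$ are the sorted gaps and $\Delta_1=\Delta_2$, the hardness quantities of \citep{yangtan} are $H_{1,\mathrm{lin}}=\sum_{j\le d}\Delta_j^{-2}$ and $H_{2,\mathrm{lin}}=\max_{2\le j\le d}j\Delta_j^{-2}$.

\medskip\noindent\textbf{Least squares estimates.} Our algorithms sample only through a routine $\Meas(A,n)$, where $A\in\D$ and $n>0$. By Carath\'eodory's theorem, $A=\sum_k\pi_ka_ka_k^\top$ for a probability vector $\pi$ with at most $d(d+1)/2+1\le d^2$ nonzero entries. The routine pulls arm $k$ exactly $\lceil n\pi_k\rceil$ times, forms the sample means $\bar X_k$, and returns $A^+\sum_k\pi_ka_k\bar X_k$, where $A^+$ is the pseudoinverse. It uses one round and at most $n+d^2$ pulls.

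\begin{proposition}\label{prop:noise}
Let $\hat\theta_r=\Meas(A_r,n_r)$ for $r=1,\dots,R$, where each call may depend on the earlier ones. Then $Z=\sum_rn_r\|\hat\theta_r-\theta^*\|_{A_r}^2$ satisfies $\Pr[Z\ge z]\le2^{dR/2}e^{-z/4}$ for all $z$.
\end{proposition}

\noindent\textbf{Benchmarks for unlimited rounds.} The \emph{price} of an algorithm is the least $L$ such that $E(\theta)\ge1/(L\rho(\theta))$ for all $\theta\in\Theta$. Define $\Gamma$, which depends only on the arm set, by
\begin{equation}\label{eq:gamma}
\frac1\Gamma=\inf_{\mu\in\mathbb R^d}\ \max_{A\in\D}\ \inf_{\theta\in\Theta:\ i(\theta)\ne i(\mu)}\rho(\theta)\|\theta-\mu\|_A^2 .
\end{equation}

\begin{proposition}\label{prop:bench}
On every arm set, the following hold for algorithms with any number of rounds.
\begin{enumerate}[label=(\alph*),noitemsep]
\item For every algorithm and every $h>0$, some $\theta\in\Theta(h)$ has $E(\theta)\le4/h$.
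\item Every algorithm has price at least $2\Gamma$. Moreover, $1/8\le\Gamma\le d$.
\end{enumerate}
\end{proposition}

When the hardness is bounded, a single design separates a given point from all instances that have a different best arm.

\begin{proposition}\label{prop:refute}
For all $\mu\in\mathbb R^d$ and $h>0$, there is $A\in\D$ such that $\|\theta-\mu\|_A^2\ge1/(2h)$ for every $\theta\in\Theta(h)$ with $i(\theta)\ne i(\mu)$.
\end{proposition}

The three propositions are proved in Appendix~\ref{app:prelim}. Let $A(\mu)$ be a maximizing design in \eqref{eq:gamma}. Let $A_h(\mu)$ be a design given by Proposition~\ref{prop:refute} \emph{with $4h$ in place of $h$}.\footnote{Here and below we choose among the solutions of upper semicontinuous problems over a compact set. By the standard selection theorems these choices can be made measurably, and we fix such choices.}

\section{Algorithms}\label{sec:algo}

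\noindent\textbf{Track-and-Vote.} Algorithm~\ref{alg:track} starts with a G-optimal round. In each later round, its \emph{plain} version plays the design $A(\mu)$ of the current least squares estimate $\mu$ and casts a vote for $i(\mu)$. No arm is eliminated and no data are discarded.\footnote{The last round does not affect the output of the plain version. We keep it so that both versions share one analysis.}

\begin{algorithm}[t]
\caption{Track-and-Vote}\label{alg:track}
\textbf{Input:} budget $T$, number of rounds $R\ge2$ and, for the smoothed version, a bound $h$.
\begin{algorithmic}[1]
\State Set $M=R-1$, $\mu_1=\hat\theta_1=\Meas(G,T/4)$ and $V_1=W_1=\frac T4G$.
\For{$r=2$ to $R$}
\State \emph{Plain:} set $A_r=A(\mu_{r-1})$. \emph{Smoothed:} let $A_r$ solve \eqref{eq:fixed}.
\State Set $\hat\theta_r=\Meas\big(\frac12(A_r+G),\frac{T}{4M}\big)$ and $W_r=\frac{T}{8M}(A_r+G)$.
\State Set $V_r=V_{r-1}+W_r$, $\ \Sigma_r=V_{r-1}^{-1}-V_r^{-1}$ and $\mu_r=V_r^{-1}\sum_{j\le r}W_j\hat\theta_j$.
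\State \emph{Plain:} set $p_r(k)=\mathbf 1\{i(\mu_{r-1})=k\}$. \emph{Smoothed:} set $p_r(k)=\Pr_{\xi\sim\mathcal N(0,\sigma^2\Sigma_r)}[i(\mu_r+\xi)=k]$.
\EndFor
\end{algorithmic}
\textbf{Output:} an arm $k$ that maximizes $\sum_{r=2}^Rp_r(k)$.
\end{algorithm}

Working in rounds does harm only when the estimate moves so far during a round that the design becomes outdated. The relevant distance is $\|\cdot\|_B$, where $B$ is the oracle design of $\theta^*$, and moves shorter than $1/(2\sqrt{\rho(\theta^*)})$ are harmless. Lemma~\ref{lem:sums} implies that, whatever the designs and however many rounds there are,
\[
\sum_{r=2}^R\|\mu_r-\mu_{r-1}\|_B\le2\sqrt{dZ/T}.
\]
At the noise level $Z=O(T/\rho(\theta^*))$ that an optimal algorithm must tolerate, only $O(\sqrt d)$ rounds can therefore contain a harmful move.

The \emph{smoothed} version gains a further logarithmic factor by also preparing for the moves that the round itself may cause. Its design solves
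\begin{equation}\label{eq:fixed}
A_r=\E_{\xi\sim\mathcal N(0,\sigma^2\Sigma_r)}\big[A_h(\mu_{r-1}+\xi)\big],\qquad\sigma^2=\frac{MT}{2304\,dh},
\end{equation}
where $\Sigma_r$ depends on $A_r$ through Lines 4--5. The matrix $\Sigma_r$ is positive definite and continuous in $A_r$, so the Gaussian law is continuous in total variation. The right-hand side of \eqref{eq:fixed} is thus a continuous map of $\D$ into itself, and Brouwer's theorem gives a solution.

\medskip\noindent\textbf{Split-and-Strike.} Algorithm~\ref{alg:split} needs fewer rounds when $K$ is moderate. It keeps a weight on each arm of a shortlist $\C$. Each arm proposes a design that is proportionally fair to its comparisons with the other arms, and the algorithm plays the weighted mixture of these proposals. An arm receives a strike if no instance in which it is best fits the data of the round. Whatever the data, almost every weighted pair of arms then contains an arm that receives a strike.

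\begin{algorithm}[t]
\caption{Split-and-Strike}\label{alg:split}
\textbf{Input:} budget $T$, number of rounds $R$, bound $h$, shortlist $\C\subseteq[K]$ with $|\C|\ge2$ (by default $[K]$).
\begin{algorithmic}[1]
\State Set $\beta=\min\{1/81,|\C|^{-8/R}\}$, and $s_k=0$ for all $k\in\C$.
\For{$r=1$ to $R$}
\State Let $w$ be the probability vector on $\C$ with $w_k\propto\sum_{l\in\C\setminus\{k\}}\beta^{s_k+s_l}$.
\State For each $l\in\C$, let $B_l$ minimize $\sum_{k\in\C\setminus\{l\}}w_k\log\|a_l-a_k\|_{B^{-1}}$ over $B\in\D$.
\State Set $A_r=\sum_{l\in\C}w_lB_l$ and $\hat\theta_r=\Meas(A_r,T/(2R))$.
\State Let $S_r$ be the set of $k\in\C$ for which some $\theta\in\Theta_k(h)$ has $\|\theta-\hat\theta_r\|^2_{A_r}\le\beta^2/h$.
\State Increase $s_k$ by one for every $k\in\C\setminus S_r$.
\EndFor
\end{algorithmic}
\textbf{Output:} an arm $k\in\C$ that minimizes $s_k$.
\end{algorithm}

\begin{remark}
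By \eqref{eq:concave}, the constraints $\|a_k-a_j\|_{B^{-1}}\le\sqrt h\,\ip{\theta}{a_k-a_j}$ are jointly convex in $(\theta,B)$. So $\Theta_k(h)$ is convex, and Algorithm~\ref{alg:split} solves only convex programs. We make no claim about the cost of solving \eqref{eq:fixed}.
\end{remark}

\section{Main results}\label{sec:results}

\subsection{Upper bounds}

In Theorems~\ref{thm:plain}--\ref{thm:split} we assume $T\ge2Rd^2$, so that the algorithms make at most $T/2+Rd^2\le T$ pulls. The proofs are in Appendices~\ref{app:track} and~\ref{app:split}. We have not optimized the constants.

\begin{theorem}\label{thm:plain}
For every $\theta^*\in\Theta$, plain Track-and-Vote satisfies
\[
\Pr[\iout\ne i(\theta^*)]\le2^{dR/2}\exp\bigg(-\frac{T}{2^{14}\big(\Gamma+d/(R-1)^2\big)\rho(\theta^*)}\bigg).
\]
\end{theorem}

With $R=\lceil\sqrt d\rceil+1$ the price is $O(\Gamma)$. By Proposition~\ref{prop:bench}(b), this is optimal up to a universal constant on every arm set, even among fully sequential algorithms.

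\begin{theorem}\label{thm:smooth}
Let $x=\min\{1,(R-1)^2/d\}$. For every $\theta^*\in\Theta(h)$, smoothed Track-and-Vote satisfies
\[
\Pr[\iout\ne i(\theta^*)]\le2^{dR/2}\exp\bigg(-\frac{x\log(e/x)\,T}{2^{19}\,h}\bigg).
\]
\end{theorem}

\begin{theorem}\label{thm:split}
For every $\theta^*\in\Theta(h)$ with $i(\theta^*)\in\C$, Split-and-Strike satisfies
\[
\Pr[\iout\ne i(\theta^*)]\le2^{dR/2}\exp\bigg(-\frac{T}{64\max\{81^2,|\C|^{16/R}\}\,h}\bigg).
\]
\end{theorem}

Theorem~\ref{thm:split} has two consequences, which are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:free}
On every arm set, a parameter-free algorithm with $O(\log K)$ rounds has price $O(\Gamma+\log d)$.
\end{corollary}

\begin{corollary}\label{cor:open}
Given $h$, an algorithm with $\lceil\log_2d\rceil+1$ rounds has $E(\theta)=\Omega(1/h)$ for every $\theta$ with $H_{1,\mathrm{lin}}\le h$.
\end{corollary}

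\subsection{Comparisons to other algorithms}

\begin{table}[t]
\caption{Rounds and guaranteed exponents, up to universal constants.}\label{tab}
\centering
\begin{tabular}{llll}
\toprule
Algorithm & Needs $h\ge\rho$ & Rounds & Exponent\\
\midrule
G-optimal design & no & $1$ & $1/(d\rho)$\\
OD-LinBAI \citep{yangtan} & no & $\lceil\log_2d\rceil$ & $1/(H_{2,\mathrm{lin}}\log d)$\\
\midrule
Plain Track-and-Vote & no & $R\ge2$ & $1/((\Gamma+d/R^2)\rho)$\\
Corollary~\ref{cor:free} & no & $O(\log K)$ & $1/((\Gamma+\log d)\rho)$\\
Smoothed Track-and-Vote & yes & $2\le R\le\sqrt d$ & $R^2\log(ed/R^2)/(dh)$\\
Split-and-Strike & yes & $R\ge1$ & $K^{-16/R}/h$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} summarizes the guarantees.

\medskip\noindent\textbf{Comparison to OD-LinBAI \citep{yangtan}.} The guarantee of OD-LinBAI does not improve when a suboptimal arm is useful for comparing two nearly equal ones. Ours do, and the gain is unbounded even for fixed $d$, as on the benchmark instances of \citep{soare}. Theorem~\ref{thm:lower} below shows that no choice of designs within $\lceil\log_2d\rceil$ phases recovers this gain in full.

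\medskip\noindent\textbf{Comparison to Peace \citep{katz} and RAGE \citep{fiez}.} Peace has exponent $\Omega(1/(\rho\log K\log d))$ in $O(\log d)$ rounds, provided that no arm vector is too close to the best one. \citet{yangtan} point out that this condition is restrictive. Theorem~\ref{thm:lower} shows that some such condition is unavoidable: for $R=O(\log d)$ it gives an arm set with $\log K=O(\log^2d)$ on which the exponent is $O(\log^3d/(dh))$. RAGE is a fixed-confidence algorithm whose bounds on the rounds and on the samples both carry a factor $\log(1/\Delta_2)$. Our bounds have no such factor.

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
For every $R\ge1$ and every even $q\ge2$, there is an arm set with
\[
d\le20R^2q\log q,\qquad K\le(2q)^{R+3},\qquad\Gamma=O(\log d)
\]
that has the following property. For every $h>0$ there is a finite set $\Theta_0\subset\Theta(h)$ such that, for every $T$ and every $R$-round algorithm,
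\[
\max_{\theta\in\Theta_0}\Pr\nolimits_\theta[\iout\ne i(\theta)]\ge\frac14\exp\Big(-\frac{192\,T}{qh}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The coordinates form $R+1$ levels, each with at most $Rq$ blocks of size $O(\log q)$. The parameter writes one codeword on each level, and that codeword points to the relevant block of the next level. An oracle knows the resulting path and measures all its blocks at once. An algorithm that has not yet read a pointer must spread its samples over the $q$ possible successors, so it advances by one level per round.

Because the bound holds for every $T$, it also applies with fixed confidence. Suppose that on each instance in $\Theta_0$, with probability at least $1-\delta$, an algorithm stops with the right answer within $R$ rounds and $T$ pulls. Truncating it shows that $T\ge qh\log(1/(4\delta))/192$.

We can now state the trade-off. Let $R^*(d,K,L)$ be the least $R$ with the following property: for every arm set of dimension at most $d$ with at most $K$ arms, and for every $h$, some $R$-round algorithm has $E(\theta)\ge1/(Lh)$ on all of $\Theta(h)$.

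\begin{theorem}\label{thm:main}
For all $d,K\ge2$ and $L\ge2^{28}$,
\[
R^*(d,K,L)=\Theta\bigg(1+\min\bigg\{\frac{\log K}{\log L},\ \sqrt{\frac d{L\log L}}\bigg\}\bigg).
\]
If $K$ is unrestricted and $2\le R\le\sqrt d$, the best exponent that $R$ rounds can guarantee on $\Theta(h)$, for all arm sets of dimension at most $d$, is of order $\frac{R^2}{dh}\log\frac{ed}{R^2}$. All implied constants are universal.
\end{theorem}

For parameter-free algorithms the bounds nearly match as well. By Theorem~\ref{thm:plain} and Corollary~\ref{cor:free}, the price $O(\Gamma+\log d)$ is attained in $O(\min\{\log K,\sqrt{d/\log d}\})$ rounds. On the arm set of Theorem~\ref{thm:lower}, every $R$-round algorithm has price at least $q/192$. Taking $q$ to be a large multiple of $\log d$ shows that this number of rounds is necessary up to a factor $O(\log\log d)$.

\section{Conclusions and future work}

Logarithmically many rounds in $d$ are enough to exploit the gaps of a linear bandit. Exploiting its geometry takes $\Theta(\min\{\log K,\sqrt d\})$ rounds in the worst case. When the number of arms is unrestricted, the exponent grows almost quadratically with the number of rounds up to that point.

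Three questions remain. Our upper bounds have the prefactor $2^{dR/2}$, so they are sharp only when $\log(1/\delta)$ is at least of order $dR$, where $\delta$ is the error probability, and the trade-off at moderate $\delta$ is open. The parameter-free bounds differ by a factor $\log\log d$. Finally, our hard arm sets have gaps on many scales, and it would be useful to determine the round complexity of each individual arm set.

\appendix

\section{Proofs of the preliminary results}\label{app:prelim}

We use the following form of the data processing inequality. For probability measures $Q,P$ and an event $F$,
\begin{equation}\label{eq:dp}
\KL(Q\|P)\ge Q(F)\log\frac1{P(F)}-\log2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Condition on the past and consider one call $\hat\theta=\Meas(A,n)$. Let $\bar\eta_k$ be the average noise on arm $k$, and put
\[
Y=\sqrt nA^{1/2}(\hat\theta-\theta^*)=\sqrt n(A^+)^{1/2}\sum_k\pi_ka_k\bar\eta_k .
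\]
The $\bar\eta_k$ are independent and subgaussian with variance proxies at most $1/(n\pi_k)$. For $g\in\mathbb R^d$, the variable $\ip gY$ therefore has variance proxy at most $\sum_k\pi_k\ip g{(A^+)^{1/2}a_k}^2\le\|g\|^2$. Taking an independent $g\sim\mathcal N(0,I_d)$ gives
\[
\E e^{\|Y\|^2/4}=\E e^{\ip gY/\sqrt2}\le\E e^{\|g\|^2/4}=2^{d/2}.
\]
By iterated conditioning $\E e^{Z/4}\le2^{dR/2}$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
(a) Let $a_k,a_l$ be the endpoints of an edge of the convex hull of the arms. Choose $\theta_0$ whose maximizers are exactly the arms on this edge, and put $z=a_k-a_l$. Elfving's theorem \citep{elfving} states that
\[
\min_{B\in\D}\|z\|_{B^{-1}}=\max\{\ip zu:|\ip{a_j}u|\le1\text{ for all }j\}.
\]
Take optimal $B$ and $u$, and let $\theta_\pm=t\theta_0\pm\sqrt{2/h}\,u$. For large $t$ their best arms are $k$ and $l$. Under the design $(B+G)/2$, the ratio in the definition of $\rho$ is at most $h$ for the arms on the edge, and it tends to zero as $t\to\infty$ for the others. So $\theta_\pm\in\Theta(h)$ for large $t$. The means under $\theta_+$ and $\theta_-$ differ by at most $\sqrt{8/h}$, so the KL divergence between the two laws of the history is at most $4T/h$. By the Bretagnolle--Huber inequality, the two error probabilities sum to at least $\frac12e^{-4T/h}$.

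(b) We follow \citep{komiyama,degenne}. Consider an algorithm with finite price $L$. We may assume it makes exactly $T$ pulls. For $\mu\in\Theta$, let $A_T\in\D$ be its expected Gram matrix under $\mu$, divided by $T$, and let $A$ be a limit point of $(A_T)$. Let $\theta\in\Theta$ have $i(\theta)\ne i(\mu)$. Applying \eqref{eq:dp} to the event $\{\iout=i(\mu)\}$ gives
\[
\frac T2\|\theta-\mu\|^2_{A_T}\ge(1-o(1))\log\frac1{\Pr_\theta[\iout\ne i(\theta)]}-\log2 .
\]
Hence $\rho(\theta)\|\theta-\mu\|_A^2\ge2/L$. If $\mu\notin\Theta$, then $\mu+(t,t^2,\dots,t^d)$ has the unique best arm $i(\mu)$ for small $t>0$. A limit point of the corresponding designs as $t\to0$ gives the same inequality at $\mu$. Thus $L\ge2\Gamma$.

Taking $\mu=\theta_-$ and $\theta=\theta_+$ in \eqref{eq:gamma} gives $1/\Gamma\le8$. Finally, let $i(\theta)\ne i(\mu)$, let $z=a_{i(\theta)}-a_{i(\mu)}$, and let $B$ be an oracle design of $\theta$. Then
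\[
\ip z\theta\le\ip z{\theta-\mu}\le\sqrt{\rho(\theta)}\,\ip z\theta\,\|\theta-\mu\|_B .
\]
By \eqref{eq:kw}, $\rho(\theta)\|\theta-\mu\|_G^2\ge1/d$. So $\Gamma\le d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:refute}]
Let $\theta,\theta'\in\Theta(h)$ have best arms $k,l\ne i(\mu)$ and oracle designs $B,B'$. Put $z=a_k-a_l$ if $k\ne l$, and $z=a_k-a_{i(\mu)}$ if $k=l$. The numbers $\tau=\|z\|_{B^{-1}}$ and $\tau'=\|z\|_{B'^{-1}}$ are positive and finite.

If $k\ne l$, then $\ip z\theta\ge\tau/\sqrt h$ and $\ip z{\theta'}\le-\tau'/\sqrt h$. If $k=l$, then $\ip z\theta\ge\tau/\sqrt h$, $\ip z{\theta'}\ge\tau'/\sqrt h$ and $\ip z\mu\le0$. In both cases
\[
\frac{\tau+\tau'}{\sqrt h}\le|\ip z{\theta-\mu}|+|\ip z{\theta'-\mu}|\le\tau'\|\theta-\mu\|_{B'}+\tau\|\theta'-\mu\|_B .
\]
One of the last two norms is therefore at least $1/\sqrt h$, so
\begin{equation}\label{eq:cross}
\|\theta-\mu\|^2_{B'}+\|\theta'-\mu\|_B^2\ge1/h .
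\end{equation}

Now draw $\theta,\theta'$ independently from any finitely supported law on such instances, and put $A=\E B'$. By \eqref{eq:cross} and symmetry, $\E\|\theta-\mu\|_A^2\ge1/(2h)$. The payoff $\|\theta-\mu\|^2_A$ is linear in $A$. By the minimax theorem, every finite set of instances thus admits one design with payoff at least $1/(2h)$ on all of them. These conditions on $A$ are closed and $\D$ is compact, so one design works for all instances.
\end{proof}

\section{Proofs of Theorems~\ref{thm:plain} and~\ref{thm:smooth}}\label{app:track}

Write $i^*=i(\theta^*)$ and $\rho=\rho(\theta^*)$, and let $B$ be an oracle design of $\theta^*$. Put $\delta_r=\mu_r-\mu_{r-1}$. The variable of Proposition~\ref{prop:noise} is $Z=\sum_{r=1}^R\|\hat\theta_r-\theta^*\|^2_{W_r}$. We show that the output is correct on every run on which $Z$ is small.

\begin{lemma}\label{lem:stable}
If $\|\xi\|_B^2\le1/(4\rho)$, then $\theta^*+\xi\in\Theta_{i^*}(4\rho)$.
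\end{lemma}

\begin{proof}
For $z=a_{i^*}-a_k$ we have $|\ip\xi z|\le\|\xi\|_B\|z\|_{B^{-1}}\le\frac12\ip{\theta^*}z$. Each gap thus keeps at least half of its value, and the design $B$ shows that $\rho(\theta^*+\xi)\le4\rho$.
\end{proof}

\begin{lemma}\label{lem:sums}
In both versions of Algorithm~\ref{alg:track},
\[
\sum_{r=2}^R\tr(B\Sigma_r)\le\frac{4d}T,\qquad\sum_{r=2}^R\|\delta_r\|^2_{\Sigma_r^{-1}}\le Z,\qquad\sum_{r=2}^R\|\mu_r-\theta^*\|^2_{W_r}\le4Z .
\]
\end{lemma}

\begin{proof}
The first sum telescopes and is at most $\tr(BV_1^{-1})\le4d/T$, by \eqref{eq:kw}.

Let $F_r(\mu)=\sum_{j\le r}\|\mu-\hat\theta_j\|^2_{W_j}$ and $f_r=\min F_r$. Then $F_r(\mu)=f_r+\|\mu-\mu_r\|^2_{V_r}$. Evaluating $F_r=F_{r-1}+\|\cdot-\hat\theta_r\|^2_{W_r}$ at $\mu_r$ gives
\begin{equation}\label{eq:inc}
f_r-f_{r-1}=\|\delta_r\|^2_{V_{r-1}}+\|\mu_r-\hat\theta_r\|^2_{W_r}.
\end{equation}
The first-order condition at $\mu_r$ reads $V_{r-1}\delta_r=W_r(\hat\theta_r-\mu_r)$. The Woodbury identity gives $\Sigma_r^{-1}=V_{r-1}+V_{r-1}W_r^{-1}V_{r-1}$. The right-hand side of \eqref{eq:inc} therefore equals $\|\delta_r\|^2_{\Sigma_r^{-1}}$. Since $f_1=0$ and $f_R\le F_R(\theta^*)=Z$, the second bound follows.

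By \eqref{eq:inc} we also have $\sum_{r\ge2}\|\mu_r-\hat\theta_r\|^2_{W_r}\le Z$. The third bound now follows from $\|\mu_r-\theta^*\|^2_{W_r}\le2\|\mu_r-\hat\theta_r\|^2_{W_r}+2\|\hat\theta_r-\theta^*\|^2_{W_r}$.
\end{proof}

Call a round $r\ge2$ \emph{calm} if
\begin{equation}\label{eq:calm}
\tr(B\Sigma_r)\le\frac{48d}{MT},\qquad\|\delta_r\|^2_{\Sigma_r^{-1}}\le\frac{12Z}M,\qquad\|\mu_r-\theta^*\|^2_{A_r}\le\frac{384Z}T .
\end{equation}
Since $W_r\succeq\frac T{8M}A_r$, Lemma~\ref{lem:sums} shows that each condition fails in at most $M/12$ rounds. So at least $3M/4$ rounds are calm. If $p_r(i^*)>2/3$ in every calm round, then $i^*$ receives more than half of the votes and is the output.

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Suppose that $Z<T/(2304(\Gamma+d/M^2)\rho)$, and let $r$ be calm. Then
\[
\|\delta_r\|_B^2\le\lambda_{\max}\big(\Sigma_r^{1/2}B\Sigma_r^{1/2}\big)\|\delta_r\|^2_{\Sigma_r^{-1}}\le\tr(B\Sigma_r)\|\delta_r\|^2_{\Sigma_r^{-1}}\le\frac{576\,dZ}{M^2T}\le\frac1{4\rho}.
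\]
By Lemma~\ref{lem:stable}, $\theta'=\theta^*-\delta_r$ lies in $\Theta_{i^*}(4\rho)$. Note that $\mu_{r-1}-\theta'=\mu_r-\theta^*$. If $i(\mu_{r-1})\ne i^*$, the definition of $A_r=A(\mu_{r-1})$ gives
\[
\frac1{4\Gamma\rho}\le\|\mu_{r-1}-\theta'\|^2_{A_r}=\|\mu_r-\theta^*\|^2_{A_r}\le\frac{384Z}T<\frac1{6\Gamma\rho},
\]
which is impossible. Thus $p_r(i^*)=1$ in every calm round, and the output is correct. Proposition~\ref{prop:noise} completes the proof, because $4\cdot2304<2^{14}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Put $\ell=\log(e/x)$ and $y=hZ/T$, and suppose that $y\le2^{-17}x\ell$. Assume for a contradiction that some calm round $r$ has $p_r(i^*)\le2/3$. We fix the run of the algorithm, so the only randomness below is in $\xi\sim\mathcal N(0,\sigma^2\Sigma_r)$. Define
\[
J=\sigma^{-2}\|\delta_r\|^2_{\Sigma_r^{-1}},\qquad U=\sigma^{-2}\delta_r^\top\Sigma_r^{-1}\xi\sim\mathcal N(0,J).
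\]
By \eqref{eq:calm} and the choice of $\sigma$, we have $J\le27648\,yd/M^2\le27648\,y/x\le\ell/4$. Shifting the integration variable in \eqref{eq:fixed} by $\delta_r$ gives
\begin{equation}\label{eq:shift}
A_r=\E\big[e^{-U-J/2}A_h(\mu_r+\xi)\big].
\end{equation}

Let $F$ be the event that $i(\mu_r+\xi)\ne i^*$, $U\le\sqrt J$ and $\|\xi\|_B^2\le1/(4h)$. The first condition has probability at least $1/3$. The second fails with probability less than $1/6$. By Markov's inequality, the third fails with probability at most $4h\sigma^2\tr(B\Sigma_r)\le1/12$. Hence $\Pr[F]\ge1/12$.

On $F$ we have $e^{-U-J/2}\ge e^{-J-1/2}$. Also, Lemma~\ref{lem:stable} gives $\theta^*+\xi\in\Theta_{i^*}(4h)$, so the defining property of $A_h$ yields
\[
\|\mu_r-\theta^*\|^2_{A_h(\mu_r+\xi)}=\|(\mu_r+\xi)-(\theta^*+\xi)\|^2_{A_h(\mu_r+\xi)}\ge\frac1{8h}.
\]
The integrand in \eqref{eq:shift} is positive semidefinite, so we may restrict the expectation to $F$. With \eqref{eq:calm}, this gives
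\[
\frac{384y}h\ge\|\mu_r-\theta^*\|^2_{A_r}\ge\frac{e^{-J-1/2}}{96h}\ge\frac{e^{-J}}{160h}.
\]
Since $x=e^{1-\ell}$, we obtain $1\le61440\,ye^J\le\frac12\ell e^{1-3\ell/4}\le\frac23$, a contradiction. The output is therefore correct whenever $Z\le2^{-17}x\ell T/h$, and Proposition~\ref{prop:noise} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:split}}\label{app:split}

Sums over $k\ne l$ run over ordered pairs.

\begin{lemma}\label{lem:split}
In every round of Algorithm~\ref{alg:split}, whatever the value of $\hat\theta_r$, we have $\sum_{k\ne l\in S_r}w_kw_l\le2\beta$.
\end{lemma}

\begin{proof}
For each $l\in S_r$ choose $\theta_l\in\Theta_l(h)$ with $\|\theta_l-\hat\theta_r\|^2_{A_r}\le\beta^2/h$. For $k\in\C\setminus\{l\}$ put
\[
\Delta_{lk}=\ip{\theta_l}{a_l-a_k}>0,\qquad\tau_{lk}=\|a_l-a_k\|_{B_l^{-1}} .
\]
Each $\tau_{lk}$ is finite, because all the weights are positive and the objective in Line 4 is finite at $G$.

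Let $B$ be an oracle design of $\theta_l$, so that $\|a_l-a_k\|^{-2}_{B^{-1}}\ge1/(h\Delta_{lk}^2)$. Compare $B_l$ with $(1-t)B_l+tB$ for $t\in(0,1)$. The optimality of $B_l$ and the concavity of \eqref{eq:concave} give
\[
\sum_{k\in\C\setminus\{l\}}w_k\log\Big(1-t+t\,\frac{\tau_{lk}^2}{h\Delta_{lk}^2}\Big)\le0 .
\]
Dividing by $t$ and letting $t\to0$, we obtain
\begin{equation}\label{eq:fair}
\sum_{k\in\C\setminus\{l\}}w_k\frac{\tau_{lk}^2}{\Delta_{lk}^2}\le h .
\end{equation}

For distinct $k,l\in S_r$,
\[
\Delta_{lk}+\Delta_{kl}=\ip{\theta_k-\theta_l}{a_k-a_l}\le\tau_{lk}\|\theta_k-\hat\theta_r\|_{B_l}+\tau_{kl}\|\theta_l-\hat\theta_r\|_{B_k}.
\]
So $\tau_{lk}\|\theta_k-\hat\theta_r\|_{B_l}\ge\Delta_{lk}$ holds for at least one of the two orderings of the pair. By the Cauchy--Schwarz inequality, $A_r=\sum_lw_lB_l$ and \eqref{eq:fair},
\[
\frac12\sum_{k\ne l\in S_r}w_kw_l\le\sum_{k\ne l\in S_r}w_kw_l\|\theta_k-\hat\theta_r\|_{B_l}\frac{\tau_{lk}}{\Delta_{lk}}\le\Big(\sum_{k\in S_r}w_k\|\theta_k-\hat\theta_r\|^2_{A_r}\Big)^{1/2}h^{1/2}\le\beta .\qedhere
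\]
\end{proof}

\begin{lemma}\label{lem:pairs}
At the end of Algorithm~\ref{alg:split}, $s_k+s_l\ge R/4$ for all distinct $k,l\in\C$.
\end{lemma}

\begin{proof}
At the start of a round, put $u_k=\beta^{s_k}$, $u=\sum_{k\in\C}u_k$ and $\Phi=\sum_{k\ne l}u_ku_l$. Then $w_k=u_k(u-u_k)/\Phi$. For $k\ne l$, the smaller of $u_k$ and $u_l$ is at most $u/2$. Hence
\[
\Phi\le u^2-\max_ju_j^2\le2u\big(u-\max_ju_j\big)\le4(u-u_k)(u-u_l),
\]
which means that $u_ku_l\le4\Phi w_kw_l$. By Lemma~\ref{lem:split}, the pairs inside $S_r$ contribute at most $8\beta\Phi$ to $\Phi$. The strikes multiply every other term by at most $\beta$. So each round multiplies $\Phi$ by at most $9\beta\le\beta^{1/2}$. At the end, $\beta^{s_k+s_l}\le|\C|^2\beta^{R/2}\le\beta^{R/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
If the output is wrong, Lemma~\ref{lem:pairs} shows that $i(\theta^*)$ has at least $R/8$ strikes. In each round in which it receives one, $\|\theta^*-\hat\theta_r\|^2_{A_r}>\beta^2/h$. Therefore
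\[
Z\ge\frac R8\cdot\frac T{2R}\cdot\frac{\beta^2}h=\frac{\beta^2T}{16h},
\]
and Proposition~\ref{prop:noise} gives the bound.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:free} and~\ref{cor:open}}\label{app:cor}

Both statements concern exponents, so we may take $T$ large enough to absorb all rounding.

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Write $\rho=\rho(\theta^*)$ and $J=\lceil\log_2(4d)\rce\relax\rceil$. Compute $\mu=\Meas(G,T/8)$ and then $\mu'=\Meas(A(\mu),T/8)$. Let $D=\|\mu-\mu'\|^2_{A(\mu)}$. If $D=0$, output $i(\mu)$.

Otherwise run $J+1$ copies of Algorithm~\ref{alg:split} in parallel, with the bounds $h_j=2^j/(4\Gamma D)$ for $j=0,\dots,J$. Each copy has $\lceil\log_2K\rceil$ rounds and budget $n=T/(4(J+1))$. Their outputs and $i(\mu)$ are the finalists. Reduce the finalists to one by at most $J+1$ successive matches. In a match between distinct arms $k$ and $l$, let $A\in\D$ minimize $\|a_k-a_l\|_{A^{-1}}$, and keep the arm that is better under $\Meas(A,n)$. Since $K\ge d$, there are $O(\log K)$ rounds in all.

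By Proposition~\ref{prop:noise}, outside an event of exponent $\Omega(1/(\Gamma\rho))$, both $\|\mu-\theta^*\|_G^2$ and $\|\mu'-\theta^*\|^2_{A(\mu)}$ are at most $1/(4\Gamma\rho)$. Suppose in addition that $i(\mu)$ is wrong. Then \eqref{eq:gamma} and \eqref{eq:kw} give
\[
\frac1{\Gamma\rho}\le\|\mu-\theta^*\|^2_{A(\mu)}\le\frac d{4\Gamma\rho}.
\]
By the triangle inequality, $1/(4\Gamma\rho)\le D\le d/(\Gamma\rho)$, so some $h_j$ lies in $[\rho,2\rho]$. By Theorem~\ref{thm:split}, that copy returns the best arm outside an event of exponent $\Omega(1/(J\rho))$.

Finally, if the best arm loses a match, the estimate $\hat\theta$ of that match satisfies $\|\hat\theta-\theta^*\|_A^2\ge1/\rho$. This also has exponent $\Omega(1/(J\rho))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:open}]
Order the arms by decreasing mean. We first check that $\rho\le4H_{1,\mathrm{lin}}$. Let $\pi$ be the weights of a G-optimal design for the vectors $a_k/\Delta_k$, and let $V=\sum_k\pi_k\Delta_k^{-2}a_ka_k^\top$. Then $\|a_k\|^2_{V^{-1}}\le d\Delta_k^2$. Equality holds when $\pi_k>0$, because the $\pi$-average of $\Delta_k^{-2}\|a_k\|^2_{V^{-1}}$ is $d$. Since $\pi_k\Delta_k^{-2}a_ka_k^\top\preceq V$, it follows that $\pi_k\le1/d$. Hence $s=\sum_k\pi_k\Delta_k^{-2}\le H_{1,\mathrm{lin}}/d$, and the design $B=V/s$ satisfies
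\[
\|a_1-a_k\|^2_{B^{-1}}\le sd(\Delta_1+\Delta_k)^2\le4H_{1,\mathrm{lin}}\Delta_k^2 .
\]

As in the first phase of OD-LinBAI, compute $\mu=\Meas(G,T/4)$ and keep a shortlist, here the set $\C$ of the $d$ best arms under $\mu$. If arm $1$ is missing from $\C$, then some arm with gap at least $\Delta_d\ge\sqrt{d/h}$ is ranked above it. That gap is at most $2\sqrt d\,\|\mu-\theta^*\|_G$, so $\|\mu-\theta^*\|_G^2\ge1/(4h)$. This event has exponent $\Omega(1/h)$. Now run Algorithm~\ref{alg:split} on $\C$ with bound $4h$, budget $T/2$ and $\lceil\log_2d\rceil$ rounds, and apply Theorem~\ref{thm:split}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:main}}\label{app:lower}

\noindent\textbf{The code.} Let $m=\lceil8\log q\rceil$. There are unit vectors $c_0,\dots,c_{q-1}\in\{\pm m^{-1/2}\}^m$ with sum zero and $\ip{c_j}{c_k}\le1/2$ for $j\ne k$. Indeed, by Hoeffding's inequality a uniformly random $c$ has $|\ip c{c'}|>1/2$ for a given $c'$ with probability at most $2e^{-m/8}\le2/q$. We can therefore choose $q/2$ vectors greedily and add their negatives.

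\medskip\noindent\textbf{The arms.} Let $b=Rq$. A word $\omega\in\{0,\dots,q-1\}^{R+1}$ defines a path by
\[
v_1(\omega)=0,\qquad v_{\ell+1}(\omega)=\big(q\,v_\ell(\omega)+\omega_\ell\big)\bmod b .
\]
The space $\mathbb R^d$ has one special coordinate vector $e_0$. It also has one block of $m$ coordinates for each pair $(\ell,v)$, $1\le\ell\le R+1$, such that $v=v_\ell(\omega)$ for some word $\omega$. For $x\in\mathbb R^m$, let $[x]_{\ell,v}\in\mathbb R^d$ be $x$ placed in that block. Put $\lambda=1/(10\sqrt d)$. The arm set consists of the following vectors, with repetitions removed:
\begin{align*}
\text{\emph{candidates}}\qquad&y_\omega=e_0+\sum_{\ell=1}^{R+1}\lambda^\ell[c_{\omega_\ell}]_{\ell,v_\ell(\omega)},\\
\text{\emph{probes} of }\omega\qquad&\sum_{\ell=1}^{R+1}\epsilon_\ell[e_j]_{\ell,v_\ell(\omega)},\qquad\epsilon\in\{\pm1\}^{R+1},\ j\in[m].
\end{align*}
They span $\mathbb R^d$. Since $m\le9.5\log q$ and $m\le4q$,
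\[
d\le1+(R+1)bm\le20R^2q\log q,\qquad K\le q^{R+1}+2^{R+1}mq^R\le(2q)^{R+3}.
\]
Each arm is supported on one block of each level, and possibly on $e_0$. Because $\lambda^2\le1/m$,
\begin{equation}\label{eq:weak}
\ip a{[c_k]_{\ell,v}}^2\le1/m\qquad\text{for every arm $a$, codeword $c_k$ and block $(\ell,v)$.}
\end{equation}
Let $C_\omega$ be the uniform design on the probes of $\omega$. It equals $1/m$ times the orthogonal projection onto the blocks on the path of $\omega$. Put $B_\omega=(C_\omega+G)/2$.

\begin{lemma}\label{lem:contrast}
Let $\omega$ and $\omega'$ first differ at position $\ell$, and let $z=y_\omega-y_{\omega'}$. Then $\|z\|_{B_\omega^{-1}}\le4\lambda^\ell\sqrt m$, and $\|z\|_{B^{-1}}\ge\frac12\lambda^\ell\sqrt m$ for every $B\in\D$.
\end{lemma}

\begin{proof}
Let $x$ be a unit vector supported on one block. If that block is on the path of $\omega$, then $xx^\top\preceq2mB_\omega$, so $\|x\|_{B_\omega^{-1}}\le\sqrt{2m}$. In any case the block is on the path of some word $\omega''$. By \eqref{eq:kw}, $xx^\top\preceq mC_{\omega''}\preceq2mdB_\omega$, so $\|x\|_{B_\omega^{-1}}\le\sqrt{2md}$.

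The paths of $\omega$ and $\omega'$ agree up to and including level $\ell$, and the terms of $z$ below level $\ell$ cancel. Thus
\[
\|z\|_{B_\omega^{-1}}\le2\lambda^\ell\sqrt{2m}+\frac{2\lambda^{\ell+1}}{1-\lambda}\sqrt{2md}\le4\lambda^\ell\sqrt m .
\]
For the second claim, take $u=[c_{\omega_\ell}]_{\ell,v_\ell(\omega)}$. Then $\ip zu\ge\lambda^\ell/2$, and $\|u\|_B^2\le1/m$ by \eqref{eq:weak}.
\end{proof}

\noindent\textbf{The instances.} Let $\Delta=8\sqrt{m/h}$ and $t=(R+1)\Delta+\sqrt{8d/h}$. For $1\le r\le R+1$ define
\[
\theta^{\omega,r}=te_0+\Delta\sum_{\ell=1}^r[c_{\omega_\ell}]_{\ell,v_\ell(\omega)}.
\]
Let $\theta^\omega=\theta^{\omega,R+1}$, and let $\Theta_0$ be the set of all $\theta^\omega$.

\begin{lemma}\label{lem:easy}
The unique best arm of $\theta^\omega$ is $y_\omega$, and $\rho(\theta^\omega)\le h$.
\end{lemma}

\begin{proof}
We use the design $B_\omega$. Let $\omega'$ first differ from $\omega$ at position $\ell$. Every level contributes a nonnegative amount to $\ip{\theta^\omega}{y_\omega-y_{\omega'}}$, and level $\ell$ contributes at least $\Delta\lambda^\ell/2$. By Lemma~\ref{lem:contrast}, the corresponding ratio in the definition of $\rho$ is at most $64m/\Delta^2=h$. A probe $a$ has gap at least $t-(R+1)\Delta=\sqrt{8d/h}$, and $\|y_\omega-a\|^2_{B_\omega^{-1}}\le2\|y_\omega-a\|^2_{G^{-1}}\le8d$. Its ratio is thus at most $h$ as well.
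\end{proof}

\begin{lemma}\label{lem:gamma}
This arm set has $\Gamma\le64(J+1)$, where $J=\lceil\log_2(4d^2)\rceil$.
\end{lemma}

\begin{proof}
Fix $\mu$. We give at most $J+1$ designs such that, for each $\theta\in\Theta$ with $k=i(\theta)\ne i(\mu)$, one of them, say $A$, has $\rho(\theta)\|\theta-\mu\|_A^2\ge1/64$. Their average then proves the lemma. Let $B$ be an oracle design of $\theta$.

Suppose first that both best arms are candidates, with $a_{i(\mu)}=y_\omega$. Put $z=a_k-y_\omega$. By Lemma~\ref{lem:contrast},
\[
\|z\|_{B_\omega^{-1}}\|\theta-\mu\|_{B_\omega}\ge\ip z{\theta-\mu}\ge\ip z\theta\ge\frac{\|z\|_{B^{-1}}}{\sqrt{\rho(\theta)}}\ge\frac{\|z\|_{B_\omega^{-1}}}{8\sqrt{\rho(\theta)}} .
\]
So $A=B_\omega$ works.

Now suppose that at least one of the two is a probe. We use a dyadic argument in the spirit of \citep{katz}. For a set $S$ of arms let
\[
Y(S)=\min_{A\in\D}\max_{j,j'\in S}\|a_j-a_{j'}\|^2_{A^{-1}}.
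\]
The sets $S_k=\{j:\ip\mu{a_j}\ge\ip\mu{a_k}\}$ form a chain, and $S_k$ contains both $k$ and $i(\mu)$. In the present case $\|a_k-a_{i(\mu)}\|\ge1$, and every arm has squared norm at most $R+1\le d$. Together with the design $G$, this gives $Y(S_k)\in[1/d,4d]$.

Cover $[1/d,4d]$ by $J$ intervals of ratio $2$. For each interval, take the largest set of the chain whose $Y$-value lies in it, if there is one, and take the optimal design for that set. One of these designs, say $A$, satisfies $\|a_k-a_j\|^2_{A^{-1}}\le2Y(S_k)$ for all $j\in S_k$. By the triangle inequality, some $j\in S_k$ has $\|a_k-a_j\|^2_{B^{-1}}\ge Y(S_k)/4$. Since $0<\ip\theta{a_k-a_j}\le\ip{\theta-\mu}{a_k-a_j}$,
\[
Y(S_k)/4\le\rho(\theta)\ip{\theta-\mu}{a_k-a_j}^2\le2Y(S_k)\,\rho(\theta)\|\theta-\mu\|_A^2 .
\]
Hence $\rho(\theta)\|\theta-\mu\|_A^2\ge1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
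By Lemmas~\ref{lem:easy} and~\ref{lem:gamma}, only the bound on the error probability remains. Fix an $R$-round algorithm and draw $\omega$ uniformly. We compare two joint laws of $\omega$, the history and the output. Under $P$, all rewards are generated from $\theta^\omega$. Under $Q$, the rewards of round $r$ are generated from $\theta^{\omega,r}$. Let $\mathcal L_r$ be the list of arm vectors pulled in round $r$. The chain rule gives
\[
\KL(Q\|P)=\frac12\sum_{r=1}^R\E_Q\sum_{a\in\mathcal L_r}\ip a{\theta^\omega-\theta^{\omega,r}}^2 .
\]

Fix $r$ and condition on $\mathcal L_r$ and $\omega_1,\dots,\omega_{r-1}$. Under $Q$ the earlier rounds depend on no other symbols, so $\omega_r,\dots,\omega_{R+1}$ are still independent and uniform. Let $a\in\mathcal L_r$, and let $(\ell,v'_\ell)$ be its block on level $\ell$. Then
\[
\ip a{\theta^\omega-\theta^{\omega,r}}=\Delta\sum_{\ell=r+1}^{R+1}\mathbf 1\{v_\ell(\omega)=v'_\ell\}\,\ip a{[c_{\omega_\ell}]_{\ell,v'_\ell}} .
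\]
The summands are martingale differences, because $v_\ell(\omega)$ depends only on $\omega_1,\dots,\omega_{\ell-1}$ and the codewords sum to zero. Moreover, $v_\ell(\omega)$ is the residue modulo $b$ of a uniform draw from $q^{\ell-r}$ consecutive integers. It therefore takes any given value with probability at most $q^{r-\ell}+1/b$. By \eqref{eq:weak}, the conditional second moment of the sum is at most
\[
\frac{\Delta^2}m\sum_{\ell=r+1}^{R+1}\Big(q^{r-\ell}+\frac1b\Big)\le\frac{64}h\Big(\frac2q+\frac Rb\Big)=\frac{192}{qh}.
\]
There are at most $T$ pulls, so $\KL(Q\|P)\le96T/(qh)$.

Let $F$ be the event that the output is not $y_\omega$. Under $Q$ the output is independent of $\omega_{R+1}$, so $Q(F)\ge1-1/q\ge1/2$. By \eqref{eq:dp}, $P(F)\ge\frac14\exp(-192T/(qh))$. Finally, $P(F)$ is the average of the error probabilities over $\Theta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
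\emph{Upper bound.} Since $L\ge2^{28}$, we have $64\max\{81^2,\sqrt L\}\le L$. By Theorem~\ref{thm:split}, $\lceil32\log K/\log L\rceil$ rounds suffice. Next let $x_0=2^{21}/(L\log L)$. Then $x_0\le L^{-1/4}$, so $2^{-19}x_0\log(e/x_0)\ge1/L$. The function $x\log(e/x)$ is increasing on $(0,1]$. By Theorem~\ref{thm:smooth}, $1+\lceil\sqrt{x_0d}\rceil$ rounds also suffice.

\emph{Lower bound.} The set $\Theta_0$ in Theorem~\ref{thm:lower} is finite and does not depend on $T$. Every $R$-round algorithm therefore has $E(\theta)\le192/(qh)$ for some $\theta\in\Theta_0$. Let $q$ be the least even integer above $192L$. Then $R$ rounds are not enough if $20R^2q\log q\le d$ and $(2q)^{R+3}\le K$. Hence
\[
R^*(d,K,L)\ge\max\bigg\{1,\ \min\bigg\{\frac{\log K}{\log(2q)}-3,\ \sqrt{\frac d{20q\log q}}\bigg\}\bigg\},
\]
which has the claimed order.

\emph{Unrestricted $K$.} Theorem~\ref{thm:smooth} attains the stated exponent, because $R/2\le R-1\le R$. For the converse, suppose first that $d/R^2\ge28$, and take the largest even $q$ with $20R^2q\log q\le d$. Then $1/q=O\big(\frac{R^2}d\log\frac{ed}{R^2}\big)$, and Theorem~\ref{thm:lower} applies. If $d/R^2<28$, the converse follows from Proposition~\ref{prop:bench}(a).
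\end{proof}

\end{document}
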